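# Tight High Probability Bounds for TensorSketch on Smooth Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

TensorSketch compresses a tensor product $x^1\otimes\cdots\otimes x^q$ by convolving $q$ CountSketches. Its known guarantee requires $m=\Theta(\epsilon^{-2}/\delta)$ rows, while the slower Tensorized Random Projection requires only $\Theta(\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log^q(1/\delta))$. Meister, Sarlos and Woodruff found that TensorSketch fails on very sparse vectors, and yet matches the slower sketch on real data. We ask on which inputs the two are equally accurate.

We answer this input by input. For constant $q$, the $L^p$ norm of the error of TensorSketch is, up to a constant factor, $\sqrt{p/m}+p^q/m$ plus the errors of the individual CountSketches. This holds whenever the sum is at most 1 and no coordinate carries more than half of the squared norm of its factor. It follows that TensorSketch approximates polynomial kernels with as few rows as Tensorized Random Projection, under the same smoothness condition that a single CountSketch needs. For tensors that are not products the condition is stricter: the largest admissible slice norm scales as $\log^{-(q+1)/2}(1/\delta)$ instead of $\log^{-1}(1/\delta)$, up to factors of $\log m$.

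## 1 Introduction

Sketching replaces high-dimensional points by short vectors with nearly the same inner products. It is most useful when the points are too large to write down. The standard example is the polynomial kernel $\langle y,z\rangle^q$, whose feature vector $y^{\otimes q}$ has $n^q$ coordinates. Here one wants a random linear map into $\mathbb R^m$ that can be applied quickly to $x^1\otimes\cdots\otimes x^q$ and preserves squared norms to within $1\pm\epsilon$ with probability $1-\delta$. Throughout, $q\ge2$ is a constant and $L=\log(1/\delta)$.

The *Tensorized Random Projection* of Kar and Karnick [14] has independent rows, each a tensor product of random sign vectors. By the work of Meister, Sarlos and Woodruff [15] and of Ahle et al. [1, 2], the number of rows it needs is of order
$$m_0=\epsilon^{-2}L+\epsilon^{-1}L^q .$$
It takes time $O(m\sum_j\mathrm{nnz}(x^j))$. *TensorSketch* [17, 18] takes only $O(\sum_j\mathrm{nnz}(x^j)+m\log m)$ time, but its guarantee comes from Chebyshev's inequality and requires $\Theta(\epsilon^{-2}/\delta)$ rows [3].

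The experiments in [15] suggest that this comparison depends heavily on the input. TensorSketch fails on standard basis vectors, but on the Adult and MNIST datasets it is as accurate as Tensorized Random Projection. Wacker et al. [20, Section 6.5] likewise observe that its failure probability depends on the ratio $\|y\|_\infty/\|y\|$. Vectors for which this ratio is small are called smooth.

For a single CountSketch, Freksen, Kamma and Larsen [8] determined the effect of smoothness. Their theorem does not apply to TensorSketch, which derives $n^q$ hash values from only $qn$ independent ones. It also cannot be applied to one factor at a time without loss, because convolving with another sketch can stretch a squared norm by a factor of order $L$. This leads to our question: *on which inputs is TensorSketch as accurate as Tensorized Random Projection?*

### 1.1 Our Contributions

#### 1.1.1 The Error of TensorSketch on Each Product Input

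Let $Z(x)$ be the error of TensorSketch in the squared norm of $x$. Let $\mathrm{CS}_p(y,m)$ be the $L^p$ norm of the corresponding error of an $m$-row CountSketch on $y$. For a product $x$ of unit vectors, set
$$\Delta_p(x)=\sqrt{\frac pm}+\frac{p^q}{m}+\sum_{j=1}^q\mathrm{CS}_p(x^j,m).$$
The first two terms are the moment bound for Tensorized Random Projection [2]. Theorems 2.1 and 3.1 show that, for every even $p$ and every $m\ge2$,
$$\min\{1,\|Z(x)\|_p\}=\Theta\big(\min\{1,\Delta_p(x)\}\big).$$
The upper bound holds for all product inputs, and the lower bound holds whenever $\|x^j\|_\infty^2\le1/2$ for all $j$. Thus hash collisions and the heavy tails caused by tensoring contribute additively to the error.

To our knowledge, earlier $1\pm\epsilon$ guarantees for TensorSketch rest on second moments [3, 18], as does the recent analysis of a complex variant [19]. High probability guarantees are known for other tensor sketches, which have independent or subsampled rows or are built recursively [1, 2, 4, 5, 6, 15]. Sharp smoothness conditions are known for $q=1$ [8, 12]. Houen and Thorup [11] bound moments of sums under the closely related simple tabulation hashing. The zero frequency of TensorSketch is one row of Tensorized Random Projection. This was used for a lower bound on the all-ones vector in [1, Appendix A.3], and we use it too.

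Our proof starts from the expansion of CountSketch moments over Eulerian multigraphs [8, 13]. In the Fourier domain this expansion counts flows. Counting them shows that any $k$ frequencies of a CountSketch behave at least as well as a complete CountSketch with $k$ rows. We group the frequencies by the weight that the other factors put on them, and apply this comparison to each group. The argument never evaluates $\mathrm{CS}_p$, which is why it works for each input separately.

#### 1.1.2 Approximating Polynomial Kernels

In Section 4 we deduce that TensorSketch with $O(m_0)$ rows approximates the kernel on all vectors that are, up to a constant, smooth enough for CountSketch. Both the number of rows and the smoothness threshold are optimal up to constants. On these inputs the dependence on the failure probability improves from $1/\delta$ to $\log^q(1/\delta)$.

#### 1.1.3 General Tensors

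Call a unit tensor *$\nu$-smooth* if each slice, obtained by fixing one index, has norm at most $\nu$. For a product of unit vectors this means $\|x^j\|_\infty\le\nu$ for all $j$. Fix a small $\epsilon$ and let $m$ be a large constant times $m_0$. The threshold for products is then $\nu=L^{-1+o(1)}$. Theorems 2.3 and 3.2 show that for general tensors it is $\nu=L^{-(q+1)/2+o(1)}$.

### 1.2 Preliminaries

All constants, including those hidden by $\lesssim$, depend only on $q$. We use $c$ for a sufficiently small positive constant and $C$ for a sufficiently large one. The Euclidean norm is $\|v\|$, and $\|X\|_p=(\mathbf E|X|^p)^{1/p}$ for a random variable $X$. The $k$-th largest entry of a nonnegative vector $a$ is $a^*(k)$.

**Definition 1.1 (CountSketch).** Choose $h:[n]\to\mathbb Z_m$ and $\sigma:[n]\to\{\pm1\}$ uniformly and independently. Set $(Ty)_g=\sum_{i:h(i)=g}\sigma(i)y_i$ and $\mathrm{CS}_p(y,m)=\big\|\,\|Ty\|^2-\|y\|^2\big\|_p$.

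**Definition 1.2 (TensorSketch).** Let $T^1,\dots,T^q$ be independent CountSketches with $m\ge2$ rows, given by $(h_j,\sigma_j)$. TensorSketch is the linear map $M:\mathbb R^{n^q}\to\mathbb R^m$ with
$$M(x^1\otimes\cdots\otimes x^q)=T^1x^1*\cdots*T^qx^q,$$
where $*$ is cyclic convolution. Its error is $Z(x)=\|Mx\|^2-\|x\|^2$.

For even $p$, the moment $\mathbf E Z(x)^p$ is unchanged if each hash and sign function is only $2p$-wise independent. Hence $O(L)$-wise independence suffices for our upper bounds.

Let $\zeta=e^{2\pi\sqrt{-1}/m}$. The *spectrum* of $Ty$ is
$$w(\xi)=\Big|\sum_i\sigma(i)\zeta^{\xi h(i)}y_i\Big|^2,\qquad\xi\in\mathbb Z_m .$$
If $w_j$ is the spectrum of $T^jx^j$, Parseval's identity gives
$$\|Ty\|^2=\frac1m\sum_\xi w(\xi),\qquad\|M(x^1\otimes\cdots\otimes x^q)\|^2=\frac1m\sum_\xi\prod_jw_j(\xi).\tag{1}$$

Finally, order the coordinates of $y$ so that $|y_1|\ge|y_2|\ge\cdots$, padding with zeros if needed, and put
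$$D_s(y)=\sum_{i,i'\le s,\ i\ne i'}|y_iy_{i'}|.$$
This is the error made when the $s$ largest coordinates collide with aligned signs.

## 2 Main Theorem and its Proof

**Theorem 2.1.** *Let $x=x^1\otimes\cdots\otimes x^q$ be a product of unit vectors and let $p\ge2$ be even. If $\Delta_p(x)\le1$, then $\|Z(x)\|_p\lesssim\Delta_p(x)$.*

We prove the comparison lemma in Section 2.1 and the theorem in Section 2.2. The cited inequalities and three supporting lemmas are in Appendix A.

### 2.1 Comparison with a Smaller CountSketch

**Lemma 2.2.** *Let $y$ be a unit vector, let $w$ be the spectrum of its $m$-row CountSketch, and let $p$ be even.*

*(a) If a fixed $a:\mathbb Z_m\to\mathbb R$ has at most $k$ nonzero entries, then*
$$\Big\|\sum_\xi a(\xi)(w(\xi)-1)\Big\|_p\le\|a\|_\infty\,k\,\mathrm{CS}_p(y,k).$$

*(b) If positive integers satisfy $k=k_1^\theta k_2^{1-\theta}$ with $0\le\theta\le1$, then*
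$$\mathrm{CS}_p(y,k)\le\mathrm{CS}_p(y,k_1)^\theta\,\mathrm{CS}_p(y,k_2)^{1-\theta}.$$

*Proof.* We have $w(\xi)-1=\sum_{i\ne i'}\sigma(i)\sigma(i')\zeta^{\xi(h(i)-h(i'))}y_iy_{i'}$.

View a sequence $\Gamma=((i_t,i_t'))_{t\le p}$ with $i_t\ne i_t'$ as a directed multigraph. Call it *even* if every vertex has even total degree. In that case its weight $y_\Gamma=\prod_ty_{i_t}y_{i'_t}$ is nonnegative. Call $(\xi_1,\dots,\xi_p)\in\mathbb Z_m^p$ a *flow* on $\Gamma$ if the incoming and outgoing values have the same sum at every vertex.

Averaging over the signs removes the graphs that are not even. Averaging over $h$ removes the assignments that are not flows. Hence, for any number $p$ of factors, even or odd,
$$\mathbf E\prod_{t\le p}(w(\xi_t)-1)=\sum_{\Gamma\text{ even}}y_\Gamma\,\mathbf 1[(\xi_t)\text{ is a flow on }\Gamma]\ \ge0.\tag{2}$$

Fix a spanning forest of $\Gamma$ and let $\beta(\Gamma)$ be the number of edges outside it. Every assignment to these edges extends to exactly one flow. Applying (1) and (2) with $k$ in place of $m$ gives
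$$\big(k\,\mathrm{CS}_p(y,k)\big)^p=\sum_{\Gamma\text{ even}}y_\Gamma\,k^{\beta(\Gamma)}.\tag{3}$$
Part (b) follows from (3) by Hölder's inequality.

For (a), at most $k^{\beta(\Gamma)}$ flows on $\Gamma$ take all their values in the support of $a$. By (2), the $p$-th moment in (a) is therefore at most $\|a\|_\infty^p$ times (3). ∎

### 2.2 Proof of Theorem 2.1

Write $\Delta=\Delta_p(x)$. Since $\Delta\le1$ and $\Delta^3\ge(p/m)(p^2/m)$,
$$p\le\sqrt m,\qquad p\le\Delta m^{2/3},\qquad p(p+\log m)^{q-1}\lesssim p^q+pm^{1/3}\lesssim\Delta m.\tag{4}$$

By (1), $Z(x)=U_1+\cdots+U_q$, where
$$U_j=\frac1m\sum_\xi w_1(\xi)\cdots w_{j-1}(\xi)\,(w_j(\xi)-1).$$
We show $\|U_j\|_p\lesssim\Delta$ by induction on $j$. The base case is $\|U_1\|_p=\mathrm{CS}_p(x^1,m)\le\Delta$.

Fix $j\ge2$ and let $a=w_1\cdots w_{j-1}$, which is independent of $w_j$. The average of $a$ is $1+U_1+\cdots+U_{j-1}$, so the induction hypothesis gives
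$$\Big\|\sum_\xi a(\xi)\Big\|_p\lesssim m.\tag{5}$$

Put
$$\Psi(k)=k\,\mathrm{CS}_p(x^j,k),\qquad B=1+\max_\ell D_p(x^\ell),\qquad t=\lceil p/B\rceil.$$
Lemma A.5(c) gives $B\le p$, so $t\le\min\{p,2p/B\}$. Let $\mathcal K$ consist of those numbers $qt,2qt,4qt,\dots$ that are less than $m$.

Condition on $a$ and rank the frequencies in decreasing order of $a(\xi)$. Split them into the first $qt$ and the blocks with ranks in $(k,2k]$ for $k\in\mathcal K$. Applying Lemma 2.2(a) to each block, and then averaging over $a$, gives
$$m\|U_j\|_p\le\Big\|a^*(1)\Psi(qt)+\sum_{k\in\mathcal K}a^*(k)\Psi(k)\Big\|_p.\tag{6}$$
We bound the right side by $O(\Delta m)$ in three parts.

**The first block.** Lemma A.5(a) gives $\Psi(qt)\lesssim tB+p\lesssim p$. By Khintchine's inequality and independence, $\|a(\xi)\|_r\le(2r)^{q-1}$ for all $r\ge1$. Lemma A.6(a) then gives $\|a^*(1)\|_p\lesssim(p+\log m)^{q-1}$. By (4), this block contributes $O(\Delta m)$.

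**Blocks with $m/k\ge B^{6q}$.** Let $r=6qp$. For every set $\Lambda$ of $t$ frequencies, Lemmas 2.2(a) and A.5(a) give
$$\Big\|\min_{\xi\in\Lambda}w_\ell(\xi)\Big\|_r\le\Big\|\frac1t\sum_{\xi\in\Lambda}w_\ell(\xi)\Big\|_r\le1+\mathrm{CS}_r(x^\ell,t)\lesssim B.$$
For $k\in\mathcal K$, the number $k/q$ is an integer and is at least $t$. So Lemma A.6(b) yields $\|w_\ell^*(k/q)\|_p\lesssim B(m/k)^{1/(6q)}$.

Fewer than $k$ frequencies have $w_\ell(\xi)>w_\ell^*(k/q)$ for some $\ell<j$. Therefore $a^*(k)\le\prod_{\ell<j}w_\ell^*(k/q)$, and by independence
$$\|a^*(k)\|_p\lesssim B^q(m/k)^{1/6}.\tag{7}$$

Next, Khintchine's inequality and (4) give $\Psi(1)\le3p\le3\Delta m^{2/3}$, while $\Psi(m)\le\Delta m$. Lemma 2.2(b) with endpoints $1$ and $m$ gives
$$\Psi(k)\le3\Delta m\,(k/m)^{1/3}\qquad(1\le k\le m).\tag{8}$$
By (7) and (8), block $k$ contributes $O(\Delta m\,B^q(k/m)^{1/6})$. Over the blocks with $m/k\ge B^{6q}$, this is a geometric series with sum $O(\Delta m)$.

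**Blocks with $m/k<B^{6q}$.** We claim that $\mathrm{CS}_p(x^j,k)\lesssim\Delta$ for these $k$. If $B\le2$ or $m\le C$, then $m/k\lesssim1$ and the claim follows from (8).

Otherwise Lemma A.5(c) gives
$$B/\Delta\lesssim m^{1/p}\log^2m.\tag{9}$$
It follows that $B\lesssim\log^2m$, by (9) when $p\ge\log m$ and by $B\le p$ when $p<\log m$. Since $m>C$, we get $k\ge\sqrt m\ge p$.

Write $k=p^\theta m^{1-\theta}$. Then $\theta\in[0,1]$ and
$$\theta=\frac{\log(m/k)}{\log(m/p)}\le\frac{12q\log B}{\log m}.$$
Lemma A.5(a) gives $\mathrm{CS}_p(x^j,p)\lesssim B$, so Lemma 2.2(b) gives $\mathrm{CS}_p(x^j,k)\lesssim\Delta(B/\Delta)^\theta$. By (9) and the two bounds on $B$,
$$\theta\log(B/\Delta)\lesssim\frac{\log B}{p}+\frac{\log B\cdot\log\log m}{\log m}\lesssim\frac{\log p}{p}+\frac{(\log\log m)^2}{\log m}\lesssim1.$$
This proves the claim.

These blocks therefore sum to at most a constant times
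$$\Delta\sum_{k\in\mathcal K}k\,a^*(k)\le2\Delta\sum_\xi a(\xi).$$
By (5), they contribute $O(\Delta m)$ to (6). This completes the induction. ∎

### 2.3 Extension to General Tensors

When $x$ is not a product, the spectrum of $Mx$ no longer factors. The same number of rows suffices under a stronger smoothness assumption. The proof is in Appendix B.

**Theorem 2.3.** *Let $x\in\mathbb R^{n^q}$ be a $\nu$-smooth unit tensor, where $\nu\le1$, and let $p\ge2$ be even. Then*
$$\|Z(x)\|_p\lesssim\sqrt{p/m}+p^q/m+p^2\nu^2\big(p+\log(1/\nu)\big)^{q-1}$$
*whenever the right side is at most 1. In particular, if $\epsilon,\delta\le c$, $m\ge Cm_0$ and $\nu^2\le c\,\epsilon/\log^{q+1}(1/(\epsilon\delta))$, then $\Pr[|Z(x)|>\epsilon]\le\delta$.*

## 3 Lower Bounds on the Error

Theorem 2.1 is tight on each product input whose factors are not dominated by one coordinate.

**Theorem 3.1.** *Let $x=x^1\otimes\cdots\otimes x^q$ be a product of unit vectors with $\|x^j\|_\infty^2\le1/2$. For every even $p\ge2$, we have $\|Z(x)\|_p\gtrsim\min\{1,\Delta_p(x)\}$.*

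Some such hypothesis is needed, since $Z(x)=0$ for a product of basis vectors. The next theorem shows that the exponent $q+1$ in Theorem 2.3 cannot be lowered, even for sums of kernel feature vectors.

**Theorem 3.2.** *Let $\epsilon,\delta\le c$ and $L\ge4q\log(2m)$. For some $n$ there is a $\nu$-smooth unit tensor $x\in\mathbb R^{n^q}$ with $\nu^2\lesssim\epsilon\,((\log m)/L)^{q+1}$ and $\Pr[Z(x)>\epsilon]>\delta$.*

Both theorems are proved in Appendix C.

## 4 Applications

### 4.1 The Smoothness Threshold for Polynomial Kernels

The threshold that Freksen, Kamma and Larsen [8] found for CountSketch is
$$\nu_0=\sqrt\epsilon\,\min\left\{\frac{\log(\epsilon m/L)}{L},\ \sqrt{\frac{\log(\epsilon^2m/L)}{L}}\right\}.$$
It is also the threshold for TensorSketch.

**Corollary 4.1.** *Let $\epsilon,\delta\le c$. For unit vectors $y,z$, consider the guarantee*
$$\Pr\big[\,|\langle My^{\otimes q},Mz^{\otimes q}\rangle-\langle y,z\rangle^q|>\epsilon\,\big]\le\delta.\tag{10}$$

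*(a) If $m\ge Cm_0$, then (10) holds whenever $\|y\|_\infty,\|z\|_\infty\le c\nu_0$.*

*(b) If $Cm_0\le m\le c/(\epsilon^2\delta)$, then (10) fails for some $y=z$ with $\|y\|_\infty\le C\nu_0$.*

*(c) If $m\le cm_0$, then (10) fails for vectors $y=z$ with $\|y\|_\infty$ arbitrarily small.*

In (b) and (c), $n$ is taken sufficiently large. For $m\ge C/(\epsilon^2\delta)$, no smoothness is needed [3].

*Proof.* (a) Let $p$ be the least even integer with $p\ge L$, and let $v_i=\sqrt{(y_i^2+z_i^2)/2}$. Then $v$ is a unit vector and $\nu:=\|v\|_\infty\le c\nu_0$. The error in (10) is
$$\sum_{i\ne i'\in[n]^q}(y^{\otimes q})_i\,(z^{\otimes q})_{i'}\,\langle Me_i,Me_{i'}\rangle.$$
Each $\langle Me_i,Me_{i'}\rangle$ is a product of signs times an indicator that depends only on the hash values. All joint moments of these variables are therefore nonnegative. Since $|y_i|,|z_i|\le\sqrt2v_i$, the error has $L^p$ norm at most $2^q\|Z(v^{\otimes q})\|_p$.

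We bound $\mathrm{CS}_p(v,m)$ using Theorem A.3(a). Let $R=\epsilon m/L$ and $R'=\epsilon^2m/L$, both of which are at least $C$.

- The second term there is $O(\epsilon R^{-1/2})$ if $mp\nu^2\le\sqrt R$. Otherwise it is $O(L^2\nu^2/\log^2R)=O(c^2\epsilon)$.
- The third term is $O(\epsilon R'^{-1/4})$ if $mp\nu^4\le\sqrt{R'}$. Otherwise it is $O(L\nu^2/\log R')=O(c^2\epsilon)$.

Also $\sqrt{p/m}+p^q/m\lesssim\epsilon/\sqrt C$. So the choice of $c$ and $C$ makes $\Delta_p(v^{\otimes q})$ as small a multiple of $\epsilon$ as we wish. Theorem 2.1 and Markov's inequality give (10).

(b) Condition on $\sigma_1$ and on all hash values. Then $Z(y^{\otimes q})$ is a polynomial of degree at most $2q$ in the other signs, with mean $\|T^1y\|^2-1$. Let $\gamma=e^{-4q}/4$. Theorem A.1(c), applied to $Z$ or $-Z$, gives
$$\Pr\big[|Z(y^{\otimes q})|\ge2\epsilon\big]\ge\gamma\Pr\big[\,|\|T^1y\|^2-1|\ge2\epsilon\,\big].\tag{11}$$
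Now apply Theorem A.3(b) with parameters $2\epsilon$ and $\delta/\gamma$. This changes $\nu_0$ by only a constant factor.

(c) If $m\le2c\epsilon^{-2}L$, use (11) and Theorem A.3(c). Otherwise $m\le2c\epsilon^{-1}L^q$, and we use the zero frequency as in [1, Appendix A.3].

Let $y=n^{-1/2}(1,\dots,1)$. As $n\to\infty$, the vectors $T^jy$ converge in distribution to independent $N(0,I/m)$ vectors. In the limit, the term $\xi=0$ of (1) is $Y=g_1^2\cdots g_q^2/m$ for independent standard Gaussians $g_j$, and it is independent of the other terms.

Whatever values those terms take, $|Z|>\epsilon$ holds throughout at least one of the events $\{Y\le1/m\}$ and $\{Y>2\epsilon+1/m\}$. Each of these has probability at least $\exp(-O((1+\epsilon m)^{1/q}))$, which exceeds $\delta$. The condition $|Z|>\epsilon$ is open, so its probability also exceeds $\delta$ for all large $n$. ∎

### 4.2 Dense Inputs

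The conclusion of [15] asks for a faster sketch on dense inputs and suggests randomized Hadamard matrices. One such matrix per factor, placed in front of TensorSketch, suffices. Unlike the bounds for subsampled Hadamard sketches in [2, 4], the resulting number of rows does not multiply $\epsilon^{-2}$ by $L^q$.

**Corollary 4.2.** *Let $\epsilon,\delta\le c$ and $m\ge Cm_0$. Pad with zeros so that $n$ is a power of two and $n\ge C\epsilon^{-1}\log^{q+2}(1/(\epsilon\delta))$. Let $H$ be the orthogonal Hadamard matrix and let $\Sigma_1,\dots,\Sigma_q$ be independent random diagonal sign matrices. Then $M(H\Sigma_1\otimes\cdots\otimes H\Sigma_q)$ preserves the squared norm of any fixed $x\in\mathbb R^{n^q}$ to within $1\pm\epsilon$ with probability at least $1-2\delta$. It can be applied to a product in time $O(n\log n+m\log m)$.*

*Proof.* Let $\|x\|=1$. Orthogonal maps in the other modes do not change the norm of a slice in mode $j$. By Khintchine's inequality, the squared norm of each slice of the rotated tensor therefore has $L^r$ norm at most $2r/n$.

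Take $r=\log(qn/\delta)$. With probability at least $1-\delta$, all $qn$ slices have squared norm at most $2er/n$. By the assumption on $n$, Theorem 2.3 then applies. The running time is that of the fast Hadamard and Fourier transforms. ∎

## 5 Conclusion

On product inputs, the error of TensorSketch is the error of its CountSketches plus that of Tensorized Random Projection, up to constants. For general tensors we determined the exponent of $L$ in the smoothness threshold, but not the threshold itself. When $\delta\le\epsilon$, Theorems 2.3 and 3.2 differ by a factor of $\log^{q+1}m$ in $\nu^2$. It remains open to close this gap, and to find a formula for the error on each general tensor.

## References

[1] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. In *SODA*, 2020. arXiv:1909.01410.

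[2] T. D. Ahle and J. B. T. Knudsen. Almost optimal tensor sketch. arXiv:1909.01821, 2019.

[3] H. Avron, H. L. Nguyen, and D. P. Woodruff. Subspace embeddings for the polynomial kernel. In *NIPS*, 2014.

[4] S. Bamberger, F. Krahmer, and R. Ward. Johnson–Lindenstrauss embeddings with Kronecker structure. *SIAM J. Matrix Anal. Appl.*, 2022.

[5] L. Beretta and C. Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.

[6] G. Dai, Y. He, K. Wang, and Y. Zhu. Concentration of bounded sparse chaoses and sparse Khatri–Rao embeddings. arXiv:2609.28875, 2026.

[7] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[8] C. B. Freksen, L. Kamma, and K. G. Larsen. Fully understanding the hashing trick. In *NeurIPS*, 2018. arXiv:1805.08539.

[9] E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000.

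[10] P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.*, 84, 1993.

[11] J. B. T. Houen and M. Thorup. Understanding the moments of tabulation hashing via chaoses. In *ICALP*, 2022.

[12] M. Jagadeesan. Understanding sparse JL for feature hashing. In *NeurIPS*, 2019.

[13] D. M. Kane and J. Nelson. Sparser Johnson-Lindenstrauss transforms. *J. ACM*, 61(1), 2014.

[14] P. Kar and H. Karnick. Random feature maps for dot product kernels. In *AISTATS*, 2012.

[15] M. Meister, T. Sarlos, and D. P. Woodruff. Tight dimensionality reduction for sketching low degree polynomial kernels. In *NeurIPS*, 2019.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] R. Pagh. Compressed matrix multiplication. In *ITCS*, 2012.

[18] N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. In *KDD*, 2013. See also arXiv:2505.08146.

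[19] A. Sharma, M. A. Khan, R. Pratap, and K. Kang. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.

[20] J. Wacker, R. Ohana, and M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. In *AISTATS*, 2023. arXiv:2202.02031.

## A Additional Lemmas from Section 2

### A.1 Preliminaries

**Theorem A.1.** *Let $\sigma_i$ be independent uniform signs.*

*(a) (Khintchine; see [7].) For vectors $v_i$ in a real or complex Hilbert space and $r\ge1$, we have $\big\|\,\|\sum_i\sigma_iv_i\|^2\big\|_r\le2r\sum_i\|v_i\|^2$.*

*(b) ([10].) If $|y_1|\ge|y_2|\ge\cdots$ and $p\ge2$, then $\|\sum_i\sigma_iy_i\|_p^2\gtrsim p\sum_{i>p}y_i^2$.*

*(c) ([16, Theorem 9.24].) A real polynomial $f$ of degree at most $d$ in the signs satisfies $\Pr[f\ge\mathbf Ef]\ge e^{-2d}/4$.*

**Theorem A.2 ([9, Theorems 3.2 and 3.3], with decoupling [7]).** *Let $X_1,\dots,X_n$ be independent. For $i\ne i'$, let $f_{ii'}(s,t)=f_{i'i}(t,s)$ be bounded real kernels with mean zero in each argument. Then for $r\ge2$,*
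$$\Big\|\sum_{i\ne i'}f_{ii'}(X_i,X_{i'})\Big\|_r\lesssim r^{1/2}\alpha_1+r\alpha_2+r^{3/2}\alpha_3+r^2\alpha_4,$$
*where*
$$\alpha_1^2=\sum_{i\ne i'}\mathbf Ef_{ii'}(X_i,X_{i'})^2,\qquad\alpha_3^2=\sup_{i,s}\sum_{i'\ne i}\mathbf Ef_{ii'}(s,X_{i'})^2,\qquad\alpha_4=\max_{i\ne i'}\|f_{ii'}\|_\infty,$$
*and $\alpha_2$ is the supremum of $\sum_{i\ne i'}\mathbf E[f_{ii'}(X_i,X_{i'})\phi_i(X_i)\psi_{i'}(X_{i'})]$ subject to $\sum_i\mathbf E\phi_i(X_i)^2\le1$ and $\sum_i\mathbf E\psi_i(X_i)^2\le1$.*

**Theorem A.3 ([8, Theorem 2 and Lemma 3]).**

*(a) For a unit vector $y$ with $\nu=\|y\|_\infty$ and even $p\le m/4$,*
$$\mathrm{CS}_p(y,m)\lesssim\sqrt{\frac pm}+\frac{p^2\nu^2}{\log^2(e+mp\nu^2)}+\frac{p\nu^2}{\log(e+mp\nu^4)}.$$

*(b) If $\epsilon,\delta\le c$ and $C\epsilon^{-2}L\le m<2/(\epsilon^2\delta)$, some unit vector $y$ with $\|y\|_\infty\lesssim\nu_0$ has $\Pr[\,|\|Ty\|^2-1|\ge\epsilon\,]>\delta$.*

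*(c) If $\epsilon,\delta\le c$ and $m\le c\epsilon^{-2}L$, the same failure occurs for unit vectors with $\|y\|_\infty$ arbitrarily small.*

### A.2 Lemmas

**Lemma A.4.** *Let $(h,\sigma)$ define a CountSketch with $m\ge1$ rows. For $i\in[n]$ and $\xi\in\mathbb Z_m$, let $z_i(\xi)$ be fixed vectors in a complex Hilbert space. Put*
$$W(\xi)=\Big\|\sum_i\sigma(i)\zeta^{\xi h(i)}z_i(\xi)\Big\|^2,\qquad V(\xi)=\sum_i\|z_i(\xi)\|^2,\qquad A=\max_i\sum_\xi\|z_i(\xi)\|^2.$$
*Then for $r\ge2$,*
$$\Big\|\sum_\xi(W(\xi)-V(\xi))\Big\|_r\lesssim\sqrt r\,\|V\|+r\|V\|_\infty+r^2A.$$

*Proof.* Apply Theorem A.2 to $X_i=(\sigma(i),h(i))$ and
$$f_{ii'}=\sigma(i)\sigma(i')\,\mathrm{Re}\sum_\xi\zeta^{\xi(h(i)-h(i'))}\langle z_i(\xi),z_{i'}(\xi)\rangle.$$
Cauchy–Schwarz gives $\alpha_4\le A$. By Parseval, $\mathbf Ef_{ii'}(s,X_{i'})^2\le\sum_\xi\|z_i(\xi)\|^2\|z_{i'}(\xi)\|^2$ for every $s$. Hence $\alpha_1\le\|V\|$ and $\alpha_3^2\le A\|V\|_\infty$. The latter implies $r^{3/2}\alpha_3\le r\|V\|_\infty+r^2A$.

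For $\alpha_2$, set $\hat\phi_i(\xi)=\mathbf E[\sigma(i)\zeta^{\xi h(i)}\phi_i(X_i)]$ and define $\hat\psi_i$ likewise. Bessel's inequality gives $\sum_{i,\xi}|\hat\phi_i(\xi)|^2\le1$, and the same for $\hat\psi$. By Cauchy–Schwarz, the sum defining $\alpha_2$ is at most
$$\sum_\xi\Big(\sum_i|\hat\phi_i(\xi)|\,\|z_i(\xi)\|\Big)\Big(\sum_i|\hat\psi_i(\xi)|\,\|z_i(\xi)\|\Big)\le\|V\|_\infty.\qquad∎$$

**Lemma A.5.** *Let $y$ be a unit vector, $p\ge2$ even and $m\ge2$.*

*(a) For $k\ge1$ and $2\le r\le6qp$, we have $\mathrm{CS}_r(y,k)\lesssim1+p/k+D_p(y)$.*

*(b) For every integer $s\ge2$, we have $\mathrm{CS}_p(y,m)\ge(2m)^{-(s-1)/p}D_s(y)$.*

*(c) We have $D_p(y)\le p-1$ and $D_p(y)\le e\,(2m)^{1/p}\log^2(2m)\,\mathrm{CS}_p(y,m)$.*

*Proof.* (a) Write $y=y'+y''$, where $y'$ consists of the $p$ largest coordinates. We always have $\|Ty'\|^2\le1+D_p(y)$. Lemma A.4, with $k$ rows and $z_i(\xi)=y_i''$, gives
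$$\big\|\,\|Ty''\|^2\big\|_r\lesssim1+\sqrt{p/k}+p/k+p^2y_p^2.$$
Now use $p(p-1)y_p^2\le D_p(y)$ and $\|Ty\|^2\le2\|Ty'\|^2+2\|Ty''\|^2$.

(b) Average the error over the signs of all but the $s$ largest coordinates. This does not increase its $L^p$ norm, and it leaves the error on those $s$ coordinates alone. With probability at least $(2m)^{-(s-1)}$ they land in one bucket with aligned signs, and that error then equals $D_s(y)$.

(c) The first bound is Cauchy–Schwarz. For the second, note that $D_s(y)/(s(s-1))$ is the average of $|y_iy_{i'}|$ over pairs among the $s$ largest coordinates, so it is nonincreasing in $s$. Take $s=\min\{p,\,1+\lceil p/\log(2m)\rceil\}$. Then $D_p(y)\le\log^2(2m)D_s(y)$ and $(2m)^{(s-1)/p}\le e(2m)^{1/p}$. Apply (b). ∎

**Lemma A.6.** *Let $W$ be a nonnegative random vector indexed by $\mathbb Z_m$.*

*(a) If $\|W(\xi)\|_r\le(2r)^{q-1}$ for all $\xi$ and all $r\ge1$, then $\|W^*(1)\|_p\lesssim(p+\log m)^{q-1}$.*

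*(b) For integers $1\le t\le k\le m$ and $r\ge1$,*
$$\|W^*(k)\|_r\le(em/k)^{t/r}\max_{|\Lambda|=t}\Big\|\min_{\xi\in\Lambda}W(\xi)\Big\|_r.$$

*Proof.* For (a), take $r=p+\log m$ and use $\|W^*(1)\|_r\le m^{1/r}(2r)^{q-1}$.

For (b), each $t$-subset of the $k$ largest entries has minimum at least $W^*(k)$. Thus
$$\binom ktW^*(k)^r\le\sum_{|\Lambda|=t}\min_{\xi\in\Lambda}W(\xi)^r.$$
Take expectations and use $\binom mt/\binom kt\le(em/k)^t$. ∎

## B Proof of Theorem 2.3

Let $\Delta\le1$ be the right side of the claimed bound. The inequalities (4) hold for this $\Delta$ too. Put $\alpha=\nu^2(p+\log(1/\nu))^{q-1}$, so that $p^2\alpha\le\Delta$, and put $r=4qp$.

Let $x_j(\xi)$ be the tensor obtained from $x$ by contracting each mode $\ell\le j$ with the vector $(\sigma_\ell(i)\zeta^{\xi h_\ell(i)})_i$. Let $W_j(\xi)=\|x_j(\xi)\|^2$. Then $W_0=1$, and by Parseval
$$mZ(x)=\sum_{j=1}^q\sum_\xi\big(W_j(\xi)-W_{j-1}(\xi)\big).\tag{12}$$
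Let $z_{j,i}(\xi)$ be the $i$-th slice of $x_{j-1}(\xi)$ in mode $j$. Conditionally on the first $j-1$ CountSketches, Lemma A.4 applies to these vectors, with $W=W_j$ and $V=W_{j-1}$. We bound its three parameters.

**The largest slice.** Let $A_j(\xi)=\max_i\|z_{j,i}(\xi)\|^2$, and let $\rho_i\le\nu$ be the norm of the $i$-th slice of $x$ in mode $j$. Applying Khintchine's inequality once for each contracted mode gives
$$\big\|\,\|z_{j,i}(\xi)\|^2\big\|_u\le(2u)^{q-1}\rho_i^2\qquad(u\ge1).$$
Since $\sum_i\rho_i^2=1$, we have $\sum_i\rho_i^{2u}\le\nu^{2u-2}$. Taking $u=r+2\log(1/\nu)$ yields
$$\|A_j(\xi)\|_r\le(2u)^{q-1}\nu^{2-2/u}\lesssim\alpha.\tag{13}$$

**The largest frequency.** For $j\le q-1$, the same iteration gives $\|W_j(\xi)\|_u\le(2u)^{q-1}$. By Lemma A.6(a),
$$\|W_j^*(1)\|_p\lesssim(p+\log m)^{q-1}.\tag{14}$$

**The Euclidean norm.** Fix a set $\Lambda$ of $p$ frequencies and let
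$$R_j=\frac1p\sum_{\xi\in\Lambda}\frac{1+W_j(\xi)}{1+W_{j-1}(\xi)}=1+\frac1p\sum_{\xi\in\Lambda}\frac{W_j(\xi)-W_{j-1}(\xi)}{1+W_{j-1}(\xi)}.$$
Apply Lemma A.4 conditionally to the vectors that equal $z_{j,i}(\xi)/\sqrt{1+W_{j-1}(\xi)}$ on $\Lambda$ and zero elsewhere. For these vectors, $\|V\|\le\sqrt p$, $\|V\|_\infty\le1$ and $A\le\sum_{\xi\in\Lambda}A_j(\xi)$. With (13), this gives $\|R_j\|_r\lesssim1+p^2\alpha\lesssim1$.

By the inequality of arithmetic and geometric means,
$$\min_{\xi\in\Lambda}W_j(\xi)\le\prod_{\xi\in\Lambda}(1+W_j(\xi))^{1/p}\le2R_1\cdots R_j.$$
By Hölder's inequality, the right side has $L^{4p}$ norm $O(1)$. Lemma A.6(b) now gives $\|W_j^*(k)\|_{4p}\lesssim(m/k)^{1/4}$ for $k\ge p$. Using (14) for $k<p$, we obtain for $j\le q-1$
$$\big\|\,\|W_j\|\,\big\|_p^2\le\sum_{k=1}^m\|W_j^*(k)\|_p^2\lesssim p(p+\log m)^{2(q-1)}+m.\tag{15}$$

**Combining the bounds.** Apply Lemma A.4 with moment $p$ to each term of (12), using $A\le\sum_\xi A_j(\xi)$. By (13), (14), (15) and (4),
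$$m\|Z(x)\|_p\lesssim\sqrt{pm}+p(p+\log m)^{q-1}+p^2m\alpha\lesssim\Delta m.$$

For the last assertion of the theorem, let $p$ be the least even integer with $p\ge L$, and increase $\nu$ until its upper bound is attained. Then $\log(1/\nu)\lesssim\log(1/(\epsilon\delta))$, because $\epsilon\le c$. Hence $\Delta\lesssim(c+C^{-1/2})\epsilon$, and Markov's inequality finishes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3.1

Since $\mathbf E[Z(x)\mid T^j]=\|T^jx^j\|^2-1$, Jensen's inequality gives
$$\|Z(x)\|_p\ge\mathrm{CS}_p(x^j,m)\qquad\text{for every }j.\tag{16}$$

**The term $\sqrt{p/m}$.** Suppose $p\le m$ and let $y=x^1$. The sum of (2) over all $(\xi_t)\in\mathbb Z_m^p$ is $(m\,\mathrm{CS}_p(y,m))^p$. Keep only the sequences that take $p/2$ distinct values, each twice. Their number is
$$(p-1)!!\cdot m(m-1)\cdots(m-p/2+1)\ge(cpm)^{p/2}.$$
Such a sequence is a flow on every graph in which the two edges with the same value are reverses of each other. These graphs are even, and their total weight is $(\sum_{i\ne i'}y_i^2y_{i'}^2)^{p/2}\ge2^{-p/2}$. With (16),
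$$\|Z(x)\|_p\gtrsim\sqrt{p/m}.\tag{17}$$

**The term $p^q/m$.** Suppose $p^q\le m$. If $p\le\max\{C,\log^2(2m)\}$, then $p^q/m\lesssim\sqrt{p/m}$ and (17) suffices. For larger $p$ there are two cases.

*Case 1: every $x^j$ has squared norm at least $1/4$ outside its $p$ largest coordinates.* Write $mZ(x)=\sum_\xi F(\xi)$, where
$$F=\prod_jw_j-1=\sum_{\emptyset\ne J\subseteq[q]}\ \prod_{j\in J}(w_j-1).$$
By (2) and independence, all joint moments of the $F(\xi)$ are nonnegative. Keeping only the zero frequency and using Theorem A.1(b) and $p>C$,
$$m\|Z(x)\|_p\ge\|F(0)\|_p\ge\prod_j\|w_j(0)\|_p-1\gtrsim p^q.$$

*Case 2: some $y=x^j$ fails this condition.* Since $y_1^2\le1/2$, we have $\sum_{2\le i\le p}y_i^2\ge1/4$. Let $s=\lceil\sqrt p\rceil$.

If $\sum_{2\le i\le s}y_i^2\ge1/8$, then $D_s(y)\ge\sum_{2\le i\le s}|y_1y_i|\ge1/8$. Otherwise $y_s^2\ge1/(8p)$, and $D_s(y)\ge s(s-1)/(8p)\ge1/16$.

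We also have $s-1\le\sqrt p\le p/\log(2m)$. So Lemma A.5(b) and (16) give $\|Z(x)\|_p\ge1/(16e)\gtrsim p^q/m$.

This proves the theorem when $p^q\le m$.

**Larger moments.** If $p^q>m$, we must show $\|Z(x)\|_p\gtrsim1$. We use monotonicity in $p$. If $m<2^q$, apply (17) with moment 2. Otherwise apply the bound just proved to the largest even $p'$ with $p'^q\le m$, which satisfies $p'^q/m\ge2^{-q}$. ∎

### C.2 Proof of Theorem 3.2

Let $s=\lfloor L/(2q\log(2m))\rfloor\ge2$ and $b=\lfloor(s^q-1)/(2\epsilon)\rfloor$. Let $y^{(1)},\dots,y^{(b)}$ have disjoint supports of size $s$, with all nonzero entries equal to $s^{-1/2}$. Set
$$x=\frac1{\sqrt b}\sum_{k=1}^b\big(y^{(k)}\big)^{\otimes q}.$$
This is a unit tensor, and each nonzero slice has squared norm
$$\frac1{bs}\lesssim\frac{\epsilon}{s^{q+1}}\lesssim\epsilon\Big(\frac{\log m}{L}\Big)^{q+1}.$$

Let $\mathcal E$ be the event that every $h_j$ and every $\sigma_j$ is constant on the support of $y^{(1)}$. Its probability is $(2m)^{-q(s-1)}\ge\sqrt\delta$. On $\mathcal E$ we have $\|M(y^{(1)})^{\otimes q}\|^2=s^q$.

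Fix all hash values, and the signs on the support of $y^{(1)}$, in any way consistent with $\mathcal E$. The error $Z(x)$ is a sum over pairs of distinct index tuples. If either tuple lies outside the support of $(y^{(1)})^{\otimes q}$, the term is zero or contains an unfixed sign exactly once, so it has mean zero. The conditional mean of $Z(x)$ is therefore $(s^q-1)/b\ge2\epsilon$.

Since $Z(x)$ has degree at most $2q$ in the unfixed signs, Theorem A.1(c) gives
$$\Pr[Z(x)>\epsilon]\ge\tfrac14e^{-4q}\sqrt\delta>\delta.\qquad∎$$
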